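# An e/2-competitive energy efficient schedule for known packets with individual deadlines and unknown arrival times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter has to send $P$ packets over one link with the least energy. The size, channel gain and deadline of each packet are known in advance, while an adversary chooses the times and the order of the arrivals. For identical packets with a common deadline, Deshmukh and Vaze obtained the competitive ratio $1+\ln P$. We give a deterministic online algorithm with ratio at most $e/2<1.36$ for arbitrary sizes, gains and deadlines, under the Shannon energy function and a wider class of log-convex ones. It interrupts a packet only for a new arrival with an earlier deadline. No smaller constant is possible, even with randomization. For identical packets with a common deadline and Shannon energy, we show that the best ratio is $e/2-(\pi^2e/4+o(1))/\ln^2P$ as $P\to\infty$. A constant ratio also follows with energy harvesting, when the expected harvest is at most a fixed fraction, less than one, of the offline energy.

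## I. Introduction

Sending a packet slowly saves energy, but it uses time that later packets may need. When all arrival times are known, this tradeoff is well understood. Optimal schedules are available for a common deadline [2], for individual deadlines [3], for packet-dependent energy functions [4], and for deadlines that do not follow the order of arrival [5].

The online problem, in which a job is unknown until it arrives, has been studied as speed scaling [6]–[8]. With power $s^\alpha$ at speed $s$, every deterministic algorithm has competitive ratio at least $e^{\alpha-1}/\alpha$ [8]. Antoniadis et al. [9] assume known sizes together with predicted arrival times and deadlines. Their guarantees grow exponentially in $\alpha$ once the predictions are inexact. With the Shannon power function, no bounded ratio is possible without advance information [1, Remark 1].

The closest work to ours is that of Deshmukh and Vaze [1]. They consider a known number $P$ of identical packets with a common deadline and arbitrary arrival times. Their main theorem is that sharing the remaining time equally among the remaining packets is $(1+\ln P)$-competitive. They ask whether the analysis of that algorithm can be improved to a constant, or whether a logarithm is necessary for all algorithms. We know of no published improvement of their bound.

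In this paper, we remove the logarithm with a different algorithm, and we also remove the restriction to identical packets and a common deadline. Each packet may have its own size, channel gain and deadline, provided these are known at the start. This is the situation of a relay that forwards stored streams with known playout times over a path with unpredictable delay. Packets may arrive in any order, and preemption is allowed. Theorem 1 gives the ratio $e/2$ in this model.

The algorithm considers offline problems in which the energy of earlier packets has weight $e^2$ and the energy of packets still to come has weight $1$. It moves the weight of the new packet from one value to the other and averages the times that this packet receives. The main step is to show that these averages, which come from different offline problems, together meet every deadline.

We then return to the model of [1] and determine how the best ratio depends on $P$. Theorem 2 shows that it equals
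$$\frac e2-\Big(\frac{\pi^2e}{4}+o(1)\Big)\frac1{\ln^2P},$$
uniformly in the packet size and the deadline. In particular, the constant in Theorem 1 is optimal.

Several ingredients come from earlier work. Decomposing a separable convex problem by price levels, and uncrossing, are standard in submodular optimization [10], and overloaded intervals underlie the offline algorithm of [6]. Charging online cost to increments of an offline value is the idea behind work functions [11] and threat-based algorithms [12]. Our second-order analysis is modelled on de Bruijn's proof [13] that the best constant in Carleman's inequality with $N$ terms is $e-2\pi^2e/\ln^2N+O(1/\ln^3N)$.

## II. Model

Packet $i$ arrives at time $r_i\ge0$ and must be sent within its *window* $I_i=[r_i,D_i]$, where $r_i<D_i$. One packet is sent at a time, and a transmission may be interrupted and resumed. Sending packet $i$ in total time $t$ costs energy $f_i(t)$. The list of pairs $(D_i,f_i)$ is known at time $0$. An online algorithm learns $r_i$, and which packet has arrived, at time $r_i$.

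**Assumption 1.** Each $f_i$ is positive and continuously differentiable on $(0,\infty)$, the function $-f_i'$ decreases strictly from $\infty$ to $0$, and $\ln f_i$ is convex.

A packet of $B_i$ bits with noise-to-gain ratio $N_i$ has the Shannon energy function
$$f_i(t)=N_i\,t\,(2^{B_i/t}-1)=N_i\sum_{n\ge0}\frac{(B_i\ln2)^{n+1}}{(n+1)!}\,t^{-n}.\tag{1}$$
It satisfies Assumption 1, because a sum of log-convex functions is log-convex. Varying the rate within a packet can only cost more than (1). The speed scaling cost $B_i^\alpha t^{1-\alpha}$, $\alpha>1$, also satisfies Assumption 1.

**Definition 1.** Let $E_{\mathsf{OPT}}$ be the least energy of a schedule that meets all deadlines. An online algorithm is *$c$-competitive* if, for every arrival sequence fixed in advance, it always meets all deadlines and its expected energy is at most $cE_{\mathsf{OPT}}$.

**Definition 2.** The *basic model* is that of [1]: $f_i(t)=t(2^{B/t}-1)$ and $D_i=T$ for all $i$, and the first packet arrives at time $0$. In this model, $\mu^*(P,B,T)$ is the infimum of the ratios of all online algorithms, including those that randomize or vary the rate within a packet.

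**Remark 1.** The deadlines cannot be withheld until arrival, as a variant of the example in [1, Remark 1] shows. Let one $B$-bit packet have window $[0,1]$, and let a second arrive at time $1/2$ with deadline $1$ or $2$. If at least $3B/4$ bits are sent by time $1/2$, deadline $2$ forces the ratio $\Omega(2^{B/2})$. Otherwise deadline $1$ does.

## III. No Energy Harvesting: Individual Deadlines

### A. The Offline Problem

The *demand* $u_i(\lambda)$ of packet $i$ at price $\lambda>0$ is the solution of $-f_i'(u)=\lambda$. It decreases continuously from $\infty$ to $0$. Computing the area under $-f_i'$ in two ways gives
$$\int_0^\infty(u_i(\lambda)-t)_+\,d\lambda=f_i(t)-f_i(\infty).\tag{2}$$

A *system* is a finite list of windows $I_k$ with demands $u_k\ge0$. For a finite, possibly empty, union $U$ of compact intervals, put
$$\phi(U)=\sum_{k:\,I_k\subseteq U}u_k-|U|.$$
The *overload* of the system is $X=\max_U\phi(U)$. The maximum is attained at a union of windows. The overload is nonnegative, and it does not decrease when windows shrink. Taking $U=\bigcup_kI_k$ gives the second inequality in
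$$0\le\sum_ku_k-X\le\Big|\bigcup_kI_k\Big|.\tag{3}$$

**Lemma 1.** Let $\rho>0$, and let $X(\lambda)$ be the overload of the true windows with demands $u_k(\lambda/\rho)$. Then
$$\int_0^\infty X(\lambda)\,d\lambda\le\rho\Big(E_{\mathsf{OPT}}-\sum_kf_k(\infty)\Big).$$

*Proof.* Let $d_k$ be the optimal transmission times. Since $\sum_{I_k\subseteq U}d_k\le|U|$ for every $U$, we have $X(\lambda)\le\sum_k(u_k(\lambda/\rho)-d_k)_+$. Integrate and use (2). ∎

The *residual time* of a further window $I$ against a system is
$$q=\max_U\phi(U)-\max_{U\supseteq I}\phi(U)\ \ge0.$$
It is continuous in the demands, and it equals $|I|$ when they all vanish. If $I$ is added to the system with demand $y\ge0$, the new overload is $\max\{X,\,y+X-q\}$. Hence
$$\text{the overload grows by }(y-q)_+,\quad\text{and total demand minus overload grows by }\min(y,q).\tag{4}$$

The next lemma says that delaying later arrivals never takes time away from the present packet.

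**Lemma 2.** The residual time of $I=[r,D]$ does not decrease if demands are lowered and windows that start at or after $r$ are shortened from the left.

*Proof.* Primes denote the modified system. Let $W$ maximize $\phi$, and let $U$ maximize $\phi'$ among sets containing $I$. Let $a$ be the right end of the component of $U$ that contains $I$. Put
$$U_1=U\cap(-\infty,a],\quad U_2=U\setminus U_1,\quad W^*=W\cup U_1,\quad U^*=(W\cap U_1)\cup U_2.$$
Then $W^*\supseteq I$ and $|W^*|+|U^*|=|W|+|U|$. We claim that, for each $k$,
$$u_k\mathbf 1[I_k\subseteq W]+u'_k\mathbf 1[I'_k\subseteq U]\le u_k\mathbf 1[I_k\subseteq W^*]+u'_k\mathbf 1[I'_k\subseteq U^*].$$
As $W\subseteq W^*$ and $U_2\subseteq U^*$, only the case $I'_k\subseteq U_1$ needs proof. In that case either $I_k=I'_k$ or $I_k\subseteq[r,a]$, so $I_k\subseteq U_1\subseteq W^*$. If also $I_k\subseteq W$, then $I'_k\subseteq U^*$ and equality holds. Otherwise the left side is $u'_k\le u_k$.

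Summing over $k$ gives $\phi(W)+\phi'(U)\le\phi(W^*)+\phi'(U^*)$. Therefore
$$q\le\phi(W)-\phi(W^*)\le\phi'(U^*)-\phi'(U)\le q'.\qquad∎$$

### B. Online Algorithm WA

Number the packets in order of arrival, breaking ties arbitrarily, and let $\rho=e^2$. When packet $i$ arrives, the weight averaging algorithm $\mathsf{WA}$ proceeds as follows.

1. For each $\lambda>0$, form the system $\Sigma_i(\lambda)$. In it, a packet $k<i$ has window $I_k$ and demand $u_k(\lambda/\rho)$, and a packet $k>i$ has window $[r_i,D_k]$ and demand $u_k(\lambda)$. Let $q_i(\lambda)$ be the residual time of $I_i$ against $\Sigma_i(\lambda)$.
2. For $1\le w\le\rho$, let $x_i(w)$ be the positive solution of $x=q_i(-wf_i'(x))$.
3. Assign to packet $i$ the transmission time
$$t_i=\frac12\int_1^\rho x_i(w)\,\frac{dw}{w}.$$

Each packet is sent at the constant rate fixed by $t_i$. The link serves the waiting packet with the earliest deadline (EDF), with ties going to the earlier arrival. If deadlines follow the order of arrival, as they do in the basic model, no packet is interrupted.

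Step 1 uses neither the times nor the order of future arrivals. The function $q_i$ is continuous, is nondecreasing by Lemma 2, and tends to $|I_i|>0$ as $\lambda\to\infty$. So the solution in step 2 exists, is unique and is nondecreasing in $w$. Moreover,
$$y<x_i(w)\iff y<q_i(-wf_i'(y)).\tag{5}$$

**Remark 2.** Under (1), the demand $u_k$ is proportional to $B_k$ for fixed $N_k$. Future packets with the same deadline enter step 1 only through their total demand. It therefore suffices to know the total number of bits for each pair of deadline and gain. The number of packets and their sizes may be revealed online.

### C. Analysis of WA

Let $g_i(\lambda)$ and $h_i(\lambda)$ be the lengths of the parts of the interval $[u_i(\lambda),u_i(\lambda/\rho))$ that lie below and above $q_i(\lambda)$, respectively. The first will account for time, and the second for energy.

**Lemma 3.**
$$\int_0^\infty g_i(\lambda)\frac{d\lambda}\lambda=2t_i,\qquad\int_0^\infty h_i(\lambda)\,d\lambda=\int_1^\rho\big(f_i(x_i(w))-f_i(\infty)\big)\,dw.$$

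*Proof.* Write each length as an integral over $y$ and exchange the order of integration. For fixed $y$, substitute $\lambda=-wf_i'(y)$. The condition $u_i(\lambda)\le y<u_i(\lambda/\rho)$ becomes $1\le w<\rho$. By (5), the condition $y<q_i(\lambda)$ becomes $y<x_i(w)$. The two integrals are therefore
$$\int_1^\rho\int_0^{x_i(w)}dy\,\frac{dw}w\qquad\text{and}\qquad\int_1^\rho\int_{x_i(w)}^\infty-f_i'(y)\,dy\,dw.\qquad∎$$

**Lemma 4.** $\mathsf{WA}$ meets all deadlines.

*Proof.* Preemptive EDF meets all deadlines if, for every interval, the packets whose windows lie in that interval need no more time than its length [14]. So it suffices to prove $\sum_{i\in S}t_i\le L$ for every set $S$ of packets, where $L=|\bigcup_{i\in S}I_i|$.

Let $V(\lambda)$ be total demand minus overload for the packets of $S$, with their true windows and demands $u_k(\lambda)$. By (3), $0\le V\le L$. In this system, raise the demands to $u_k(\lambda/\rho)$ one at a time, in order of arrival.

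At the turn of packet $i$, the other packets form a system obtained from $\Sigma_i(\lambda)$ by two changes: demands outside $S$ are set to zero, and windows $[r_i,D_k]$ are shortened to $I_k$. By Lemma 2, the residual time $q$ of $I_i$ against this system is at least $q_i(\lambda)$. By (4), total demand minus overload grows at this turn by
$$\min(u_i(\lambda/\rho),q)-\min(u_i(\lambda),q)\ge g_i(\lambda).$$
Thus $\sum_{i\in S}g_i(\lambda)\le V(\lambda/\rho)-V(\lambda)$. For $0<a<a'$ it follows that
$$\int_a^{a'}\sum_{i\in S}g_i(\lambda)\frac{d\lambda}\lambda\le\int_{a/\rho}^aV(\lambda)\frac{d\lambda}\lambda-\int_{a'/\rho}^{a'}V(\lambda)\frac{d\lambda}\lambda\le2L.$$
Let $a\to0$ and $a'\to\infty$, and apply Lemma 3. ∎

The second part of the following lemma is needed only in Section IV.

**Lemma 5.** Let $\xi$ be a bounded random variable, and let $t$ be a random variable with values in a compact interval on which $f$ is positive and continuous. If $\ln f$ is convex there, then
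$$\ln f(\mathbb Et)\le\ln\mathbb E[e^{-\xi}f(t)]+\mathbb E\xi.$$
If $f^{-1/p}$ is concave there for some $p>0$, the last term may be replaced by $-(p+1)\ln\mathbb Ee^{-\xi/(p+1)}$.

*Proof.* The first claim follows from $\ln f(\mathbb Et)\le\mathbb E\ln(e^{-\xi}f(t))+\mathbb E\xi$ and the concavity of the logarithm. For the second, concavity gives $f(\mathbb Et)\le(\mathbb Ef^{-1/p})^{-p}$. Hölder's inequality gives $(\mathbb Ee^{-\xi/(p+1)})^{p+1}\le\mathbb E[e^{-\xi}f]\,(\mathbb Ef^{-1/p})^p$. ∎

### D. Competitive Ratio Computation

**Theorem 1.** Suppose that the deadlines and energy functions are known in advance and that Assumption 1 holds. Then $\mathsf{WA}$ is $e/2$-competitive.

*Proof.* Fix $\lambda$. Let $X_i^-$ and $X_i^+$ be the overloads of $\Sigma_i(\lambda)$ after $I_i$ is added with demand $u_i(\lambda)$ and $u_i(\lambda/\rho)$, respectively. By (4), $X_i^+-X_i^-=h_i(\lambda)$.

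The system defining $X_{i+1}^-$ has the same demands as the one defining $X_i^+$, and its windows have only shrunk. So $X_{i+1}^-\ge X_i^+$, and hence $\sum_ih_i(\lambda)\le X_P^+$. The right side is the overload in Lemma 1. Lemmas 1 and 3 now give
$$\sum_i\int_1^\rho f_i(x_i(w))\,dw\le\rho E_{\mathsf{OPT}}-\sum_if_i(\infty)\le e^2E_{\mathsf{OPT}}.$$

Let $w$ have density $1/(2w)$ on $[1,e^2]$, so that $\mathbb Ex_i(w)=t_i$ and $\mathbb E\ln w=1$. Lemma 5 with $\xi=-\ln w$ gives
$$f_i(t_i)\le\frac1{2e}\int_1^\rho f_i(x_i(w))\,dw.$$
Therefore $\sum_if_i(t_i)\le(e/2)E_{\mathsf{OPT}}$. The schedule is feasible by Lemma 4. ∎

*Discussion:* The same proof with a general $\rho>1$, and $1/\ln\rho$ in place of $1/2$ in step 3, gives the ratio $\sqrt\rho/\ln\rho$. This is least at $\ln\rho=2$. In the basic model one can gain a little more by letting $\ln\rho$ drift slowly through $2$ as packets arrive. The next section finds the size of this gain.

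## IV. No Energy Harvesting: A Common Deadline

This section concerns the basic model. Put $b=B\ln2$, so that $f(t)=t(e^{b/t}-1)$, and write $u(\lambda)$ for the demand. We now number the packets *backwards*: packet $k$ is the $k$th from last, and it arrives at time $T-T_k$.

Throughout, $\eta\in(0,1)$ is fixed, $\varepsilon>0$ is small, and $c=(e/2)e^{-\varepsilon}$. Implied constants depend only on $\eta$. Each of the two bounds uses its own nondecreasing sequence $\Theta_k$, with $\Theta_0=0$.

### A. Online Algorithm

Define $\varepsilon$ by $(1+\eta)\sqrt{2\varepsilon}\,\ln P=\pi-2\eta$. For $0\le s\le\ln P$ and $1\le k\le P$, put
$$\theta(s)=2+\sqrt{8\varepsilon}\,\tan\!\Big((1+\eta)\sqrt{2\varepsilon}\,\big(s-\tfrac12\ln P\big)\Big),\qquad\Theta_k=\theta(\ln k),\qquad\psi_k=\varepsilon+\frac{(\Theta_k-2)^2}8.$$
Then
$$\theta'(\ln k)=4(1+\eta)\psi_k,\qquad\theta=2+O(\varepsilon^{1/2}),\qquad\theta'=O(\varepsilon),\qquad\theta''=O(\varepsilon^{3/2}).\tag{6}$$
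We take $P$ large enough that $1\le\theta\le3$.

For $j\ge1$ and $0\le k\le j$, let
$$\Psi_k^j=c\,\min\big\{(j-k)f(y)+ke^{-\Theta_k}f(z):\ (j-k)y+kz=T_j,\ \ y,z>0\big\}.$$
For $1\le k\le j$, put $a_k^j=\Psi^j_{k-1}-\Psi_k^j$. The algorithm sends the packets in order of arrival, each as early as possible. Packet $k$ takes the time $t_k$ defined by
$$f(t_k)=\max_{j\ge k}a_k^j.$$
This quantity is known when packet $k$ arrives. Lemma 7 will show that it lies in the range of $f$.

**Lemma 6.** $\sum_k\max_{j\ge k}a_k^j\le cE_{\mathsf{OPT}}$.

*Proof.* Put $Y_k^j(\lambda)=(j-k)u(\lambda)+k\,u(\lambda e^{\Theta_k})-T_j$. The minimum in $\Psi_k^j$ is attained at $y=u(\lambda^*)$ and $z=u(\lambda^*e^{\Theta_k})$ for some $\lambda^*$. Hence $u(\lambda)-y$ and $u(\lambda e^{\Theta_k})-z$ always have the same sign, and (2) gives
$$\Psi_k^j/c=\int_0^\infty(Y_k^j)_+\,d\lambda+(j-k+ke^{-\Theta_k})f(\infty).$$
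The difference $Y^j_{k-1}-Y_k^j$ is nonnegative and does not depend on $j$. With $Y_k=\max_{j\ge\max(k,1)}Y_k^j$, convexity of the positive part gives
$$(Y_{k-1}^j)_+-(Y_k^j)_+\le(Y_{k-1})_+-(Y_k)_+\qquad(j\ge k).$$
Summing over $k$ bounds the left side of the lemma by $c\big(\int(Y_0)_+\,d\lambda+Pf(\infty)\big)$. Taking $U=[T-T_j,T]$ shows that $(Y_0)_+$ is at most the overload in Lemma 1 with $\rho=1$. That lemma finishes the proof. ∎

**Lemma 7.** If $P\ge P_0(\eta)$, then for all $b>0$, $j\le P$ and $T_j>0$ there are $\tau_1,\dots,\tau_j>0$ with $f(\tau_k)\le a_k^j$ and $\sum_k\tau_k\le T_j$. Consequently $\sum_{k\le j}t_k\le T_j$ for every $j$, and the algorithm meets the deadline.

*Proof.* Put $x=T_j/j$, $\sigma=b/x$ and $\ell=x/(1+\sigma)$.

*A path of offline problems.* For $\xi\in[0,3]^j$, let $y_n=u(\lambda e^{\xi_n})$, with $\lambda=\lambda(\xi)$ chosen so that $\sum_ny_n=T_j$. These times minimize $\sum_ne^{-\xi_n}f(y_n)$ under that constraint, and they are smooth in $\xi$.

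Move $\xi$ from $(\Theta_j,\dots,\Theta_j)$ to $0$ in steps $k=j,\dots,1$. Step $k$ first lowers $\xi_k$ from $\Theta_k$ to $0$. It then lowers $\xi_1,\dots,\xi_{k-1}$ together from $\Theta_k$ to $\Theta_{k-1}$. The total movement in this step is
$$\omega_k=\Theta_k+\gamma_k,\qquad\gamma_k=(k-1)(\Theta_k-\Theta_{k-1}).$$
Define an expectation by
$$\mathbb E_kF(\xi,y)=\frac1{\omega_k}\int_{\text{step }k}\sum_nF(\xi_n,y_n)\,|d\xi_n|,$$
and put $\bar y_k=\mathbb E_ky$ and $s_k=(\bar y_k-x)/\ell$. The envelope theorem gives
$$a_k^j=c\,\omega_k\,\mathbb E_k[e^{-\xi}f(y)].\tag{7}$$

The function $G(\xi)=\sum_n\int_0^{\ln\lambda+\xi_n}u(e^s)\,ds-T_j\ln\lambda$ has gradient $(y_n)$. It falls by $\Theta_jT_j$ along the path, so $\sum_k\omega_k\bar y_k=\Theta_jT_j$. Also $\sum_k\omega_k=j\Theta_j$. Hence $\sum_k\omega_ks_k=0$, and
$$\bar s:=\frac1j\sum_ks_k=\frac1j\sum_k\Big(1-\frac{\omega_k}{\Theta_j}\Big)s_k.\tag{8}$$

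*Estimates for the weights.* Let $\gamma=4(1+\eta)\psi_j$ and $L_k=\ln(j/k)$, and note that $\sum_k(1+L_k^2)=O(j)$. By (6),
$$\Theta_j-\Theta_k=\gamma L_k+O(\varepsilon^{3/2}L_k^2),\qquad\gamma_k=\gamma+O(\varepsilon/k+\varepsilon^{3/2}L_k).$$
It follows that
$$1-\frac{\omega_k}{\Theta_j}=\frac\gamma2(L_k-1)+O\Big(\frac\varepsilon k+\varepsilon^{3/2}(1+L_k^2)\Big),\qquad\psi_k=\psi_j+O(\varepsilon^{3/2}L_k).\tag{9}$$
Since $\gamma_k=O(\varepsilon)$, we also have
$$\mathbb E_k\xi=\frac{\Theta_k+\gamma_k}2+O(\varepsilon^2),\qquad\ln(c\omega_k)=1-\varepsilon+\ln\frac{\Theta_k}2+\frac{\gamma_k}{\Theta_k}+O(\varepsilon^2).$$
Their difference is $\psi_k+O(\varepsilon^{3/2})$. So (7) and Lemma 5 give
$$\ln f(\bar y_k)\le\ln a_k^j+\psi_k+O(\varepsilon^{3/2}).\tag{10}$$

*Estimates for $f$.* With $z=b/t$, we have $-f'(t)=\chi(z):=\int_0^zse^s\,ds$, and $\chi'/\chi\ge\max(1,2/z)$. On the path, $x$ lies between the least and the greatest $y_n$. Thus $|\ln\chi(b/y_n)-\ln\chi(\sigma)|\le3$, which gives
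$$|b/y_n-\sigma|\le3,\qquad e^{-3/2}\le y_n/x\le e^{3/2}.$$
Using the first bound for $\sigma>6$ and the second otherwise, we get $y_n-x=O(\ell)$. Hence $s_k=O(1)$, and $\bar s=O(\varepsilon)$ by (8) and (9).

Let $K$ be a random index whose probabilities are proportional to the terms of the series (1). Then
$$-(\ln f)'=\frac{\mathbb EK}t,\qquad(\ln f)''=\frac{\mathbb EK+\operatorname{Var}K}{t^2},$$
and termwise comparison gives $\mathbb EK\le z$. So $|(\ln f)'|\le b/t^2$ and $((\ln f)')^2\le z(\ln f)''$. In particular, $f^{-1/p}$ is concave where $b/t\le p$.

*Case 1: $\sigma\le\varepsilon^{-1/2}$.* The second part of Lemma 5 applies with $p=\varepsilon^{-1/2}+3$. Under $\mathbb E_k$, the variance of $\xi$ is $1/3+o(1)$. Therefore, for large $P$,
$$-(p+1)\ln\mathbb E_ke^{-\xi/(p+1)}=\mathbb E_k\xi-\frac{\operatorname{Var}\xi}{2(p+1)}+O(p^{-2})\le\mathbb E_k\xi-\frac{\sqrt\varepsilon}7.$$
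So (10) improves to $\ln f(\bar y_k)\le\ln a_k^j-\sqrt\varepsilon/7+O(\varepsilon)$.

Take $\tau_k=\bar y_k-\ell\bar s$. These times sum to $T_j$. Between $\bar y_k$ and $\tau_k$ we have $|(\ln f)'|=O(1/\ell)$, so the shift changes $\ln f$ by $O(\varepsilon)$. Hence $f(\tau_k)\le a_k^j$ for large $P$.

*Case 2: $\sigma>\varepsilon^{-1/2}$.* For bounded $s$, both $\ln f(x+\ell s)$ and $\ln(-f'(x+\ell s))$ have derivative $-1+O(\sqrt\varepsilon)$ in $s$. Since $\ln(-f'(y_n))=\ln\lambda+\xi_n$ and the $y_n$ have mean $x$,
$$\frac{y_n-x}\ell=\frac1j\sum_i\xi_i-\xi_n+O(\sqrt\varepsilon).\tag{11}$$
Averaging over step $k$, whose second part has probability $O(\varepsilon)$, gives $s_k=(2k-1)/j-1+O(\sqrt\varepsilon)$. As $\int_0^1(\ln(1/v)-1)(2v-1)\,dv=-1/2$, equations (8) and (9) yield
$$\bar s=-\gamma/4+O\big(\varepsilon^{3/2}+\varepsilon\ln(2j)/j\big).$$

Take $\tau_k=\bar y_k+\ell(\psi_k+C\varepsilon^{3/2})$. For a large enough $C=C(\eta)$, (10) gives $f(\tau_k)\le a_k^j$. Moreover,
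$$\frac{\sum_k\tau_k-T_j}{j\ell}=\bar s+\psi_j+O(\varepsilon^{3/2})=-\eta\psi_j+O\big(\varepsilon^{3/2}+\varepsilon\ln(2j)/j\big).$$
Since $\psi_j\ge\varepsilon$, this is negative when $j\ge j_0(\eta)$ and $P$ is large.

For the finitely many $j<j_0(\eta)$, take instead $\tau_k=x+\ell((2k-1)/j-1)$. These times sum to $T_j$. As $P\to\infty$, (11) gives $\Psi_k^j/f(x)\to(e/2)je^{-2k/j}$, uniformly in $\sigma>\varepsilon^{-1/2}$. Likewise $f(\tau_k)/f(x)\to e^{1-(2k-1)/j}$. Hence $a_k^j/f(\tau_k)\to j\sinh(1/j)>1$. ∎

### B. Lower Bound

Now let $\varepsilon$ be a free small parameter, and put
$$\delta=\varepsilon^{1/8},\qquad\psi(\theta)=\min\{\delta^2,\ \varepsilon+(\theta-2)^2/8\}.$$
Let $\theta(s)=0$ for $s\le\ln(1/\varepsilon)$, and let $\theta'=4(1-\eta)\psi(\theta)$ afterwards. Put $\Theta_k=\theta(\ln k)$, and let $m$ be the first index with $\Theta_m>4$. For small $\varepsilon$ we have $\Theta_m\le5$. Since $\int_0^4d\theta/\psi\le4/\delta^2+\pi\sqrt{8/\varepsilon}$,
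$$\ln m\le\frac{(1+o(1))\,\pi}{(1-\eta)\sqrt{2\varepsilon}}\qquad(\varepsilon\to0).\tag{12}$$

**Lemma 8.** If $\varepsilon\le\varepsilon_0(\eta)$, then every $j\le m$ with $\Theta_j>0$ satisfies
$$\Big(2cj\sinh\frac{\Theta_j}{2j}\;e^{-\Theta_j/2}\Big)\Big(\frac1j\sum_{k=0}^{j-1}e^{(k/j)(\Theta_j-\Theta_k)}\Big)\le1.$$

*Proof.* Here $j>1/\varepsilon$. The logarithm of the first factor is
$$-\varepsilon-\big(\Theta_j/2-1-\ln(\Theta_j/2)\big)+O(\varepsilon^2)\le-(1-O(\delta))\,\psi(\Theta_j).$$
The inequality holds because $\theta/2-1-\ln(\theta/2)$ is convex and equals $(1+O(\delta))(\theta-2)^2/8$ for $|\theta-2|\le\sqrt8\,\delta$.

Since $\psi$ is $\delta$-Lipschitz, $\ln\psi(\theta(s))$ is $4\delta$-Lipschitz in $s$. Put $\gamma=4(1-\eta)\psi(\Theta_j)$ and $v=k/j$. Then
$$v(\Theta_j-\Theta_k)\le\gamma\,v^{1-4\delta}\ln(1/v).$$
The function multiplying $\gamma$ is bounded and unimodal on $[0,1]$, with integral $1/4+O(\delta)$. So the logarithm of the second factor is at most $(1-\eta+O(\delta))\psi(\Theta_j)$. The sum of the two logarithms is negative for small $\varepsilon$. ∎

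**Lemma 9.** If $\varepsilon\le\varepsilon_0(\eta)$ and $P>2m$, then for all $B$ and $T$ no online algorithm is $c$-competitive, even if it randomizes and varies its rate.

*Proof.* Suppose that such an algorithm exists, and let $n=2m$.

*The inputs.* Each set $J\subseteq\{1,\dots,n-1\}$ of "late" packets defines numbers $s_i$ and $R_i$, $1\le i\le n$, as follows. Start with $j=n$ and $x=0$. Let $k$ be the largest element of $J\cup\{0\}$ below $j$, and set
$$R_j=jx,\qquad s_i=x+k\Theta_k/j\quad(k<i\le j),\qquad R_i=M\quad(k<i<j).$$
If $k>0$, repeat with $(j,x)$ replaced by $(k,\ x-\Theta_k(1-k/j))$. The constant $M$ is chosen larger than every $|s_1+\dots+s_j|$, over all $j$ and $J$.

By induction, $\sum_{i\le j}s_i=R_j$ for $j\in J\cup\{n\}$. So $\sum_{i\le j}s_i\le R_j\le M$ for all $j$. Also, $R_j$ depends only on $J\cap[j,n]$.

For large $\Lambda$, measure time in units of $b/\Lambda$ and energy in units of $be^\Lambda/\Lambda$. Packet $j\le n$ arrives $j+R_j/\Lambda$ units before $T$. The other $P-n\ge1$ packets arrive at time $0$. An offline schedule can send those other packets during $[0,T/2]$ and give $1+s_i/\Lambda$ units to packet $i\le n$. Its energy tends to $\sum_ie^{-s_i}$ as $\Lambda\to\infty$.

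*Passing to the limit.* Slot $k$ starts $k+M/\Lambda$ units before $T$ and ends when slot $k-1$ starts. Slot $1$ ends at $T$. The expected energy used in each slot is bounded, by competitiveness. Along a suitable sequence $\Lambda\to\infty$, it therefore converges to a limit $a_k(J)$ for all $k$ and $J$.

No packet numbered below $k$ arrives before slot $k$ ends. So $a_k(J)$ depends only on $J\cap[k,n]$. Furthermore,
$$\sum_{i\le n}\big(a_i(J)-ce^{-s_i(J)}\big)\le0,\qquad\prod_{i\le j}a_i(J)\ge e^{-R_j(J)}\quad(1\le j\le n).\tag{13}$$
The first inequality is competitiveness. For the second, packets $j,\dots,1$ must be sent in parts of slots $j,\dots,1$ whose lengths $l_i$ tend to $1$ and sum to $j+R_j/\Lambda$. Let $a_i^\Lambda$ be the expected energies before the limit. The Shannon formula and Jensen's inequality give
$$j\Lambda\le\sum_{i\le j}l_i\ln\big(1+e^\Lambda a_i^\Lambda/l_i\big)=j\Lambda+R_j+\sum_{i\le j}l_i\ln\big(e^{-\Lambda}+a_i^\Lambda/l_i\big).$$
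Letting $\Lambda\to\infty$ proves (13).

*The induction.* Given $J$, let $j$ be the least element of $J\cup\{n\}$. Put $x=R_j/j$, $a_i=a_i(J)$ and $\Psi_k=cje^{-x-k\Theta_k/j}$. Define
$$Z(J)=\max_{J':\ J'\cap[j,n]=J}\ \sum_{i\le j}\big(a_i(J')-ce^{-s_i(J')}\big).$$
We claim that $Z(J)\ge-\Psi_j$ whenever $j\le m$, and we use induction on $j$.

Suppose that $k=0$, or that $0<k<j$ and the claim holds for sets with least element $k$. Then
$$Z(J)\ge\sum_{k<i\le j}a_i-\Psi_k.\tag{14}$$
For $k=0$, take $J'=J$. For $k>0$, apply the claim to $J\cup\{k\}$. Its extensions leave $a_i$ unchanged for $i>k$, and
$$c(j-k)e^{-x-k\Theta_k/j}+cke^{-x+\Theta_k(1-k/j)-\Theta_k}=\Psi_k.$$

If $\Theta_j=0$, then $\Psi_j=\Psi_0$ and the claim follows from (14) with $k=0$. Let $\Theta_j>0$, and suppose that the claim fails. Then (14) gives $\sum_{k<i\le j}a_i<\Psi_k-\Psi_j$ for all $0\le k<j$.

Put $\beta_0=0$ and $\beta_i=e^{i\Theta_j/j}$ for $i\ge1$. Multiplying the $k$th inequality by $\beta_{k+1}-\beta_k>0$ and summing gives
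$$\sum_{i\le j}\beta_ia_i<cje^{-x}\,(e^{\Theta_j/j}-1)\sum_{k=0}^{j-1}e^{(k/j)(\Theta_j-\Theta_k)}.$$
By (13) and the AM–GM inequality, the left side is at least $je^{-x}e^{\Theta_j(j+1)/(2j)}$. This contradicts Lemma 8, so the claim holds.

*The contradiction.* Take $J=\emptyset$, so that $j=2m$ and $x=0$. By (13), $Z(\emptyset)\le0$. Then (14) with $k=m$ and with $k=0$ gives
$$\sum_{i>m}a_i\le2mc\,e^{-\Theta_m/2},\qquad\sum_{i\le m}a_i\le2mc.$$
Applying AM–GM to each half, and using (13), we get
$$1\le\Big(\prod_ia_i\Big)^{1/m}\le4c^2e^{-\Theta_m/2}<1.\qquad∎$$

### C. Competitive Ratio Computation

**Theorem 2.** In the basic model, as $P\to\infty$ and uniformly in $B$ and $T$,
$$\mu^*(P,B,T)=\frac e2-\Big(\frac{\pi^2e}4+o(1)\Big)\frac1{\ln^2P}.$$
The upper bound is achieved by deterministic algorithms that send each packet at a constant rate without interruption. In particular, $e/2$ in Theorem 1 cannot be replaced by a smaller constant for any online algorithm.

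*Proof.* For large $P$, Lemmas 6 and 7 give $\mu^*\le(e/2)e^{-\varepsilon}$ with
$$\varepsilon=\frac{(\pi-2\eta)^2}{2(1+\eta)^2\ln^2P}.$$
For the other direction, take
$$\varepsilon=\frac{\pi^2(1+\eta)^2}{2(1-\eta)^2\ln^2P}.$$
By (12), $2m<P$ for large $P$. Lemma 9 then gives $\mu^*\ge(e/2)e^{-\varepsilon}$. Both thresholds on $P$ depend only on $\eta$, and $\eta$ can be arbitrarily small. ∎

*Discussion:* The hard inputs use only identical packets with a common deadline. Individual deadlines, unequal sizes and gains, and an unknown order of arrival therefore do not change the best constant. In the basic model, randomization and variable rates change neither of the first two terms.

## V. Grid + Energy Harvesting

Suppose that a random total amount $H$ of free energy is harvested over time, and that only grid energy is charged. For a fixed arrival sequence, Assumption 1 of [1] amounts to
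$$\mathbb EH\le(1-1/\nu)E_{\mathsf{OPT}}\quad\text{for some }\nu>1.\tag{15}$$
In the basic model, with harvests identically distributed over time, [1, Theorem 3] bounds the ratio of expected grid energies by $\nu(1+\ln P)$. As in [1], we keep the schedule unchanged and draw on the battery whenever it is nonempty.

**Theorem 3.** Under the hypotheses of Theorem 1 and condition (15), the expected grid energy of $\mathsf{WA}$ is at most $\nu e/2$ times that of the optimal offline algorithm.

*Proof.* Every schedule takes at least $E_{\mathsf{OPT}}-H$ from the grid. By (15), this is at least $E_{\mathsf{OPT}}/\nu$ in expectation. By Theorem 1, $\mathsf{WA}$ uses at most $(e/2)E_{\mathsf{OPT}}$ in total. ∎

## VI. Conclusions

When the packets and their deadlines are known and only their arrivals are uncertain, the best constant competitive ratio for Shannon energy on one preemptive link is $e/2$. For identical packets with a common deadline, the best ratio stays below $e/2$ by an amount asymptotic to $\pi^2e/(4\ln^2P)$. We have not determined the exact ratio for a fixed $P$, nor the second-order term for individual deadlines. Channels that vary in time, and several parallel links, are not covered by our proofs.

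## References

[1] A. Deshmukh and R. Vaze, "Online energy efficient packet scheduling for a common deadline with and without energy harvesting," arXiv:1602.01560, 2016.

[2] E. Uysal-Biyikoglu, B. Prabhakar and A. El Gamal, "Energy-efficient packet transmission over a wireless link," *IEEE/ACM Trans. Networking*, vol. 10, 2002.

[3] M. Zafer and E. Modiano, "A calculus approach to energy-efficient data transmission with quality-of-service constraints," *IEEE/ACM Trans. Networking*, vol. 17, 2009.

[4] L. Miao, J. Mao and C. G. Cassandras, "Optimal energy-efficient downlink transmission scheduling for real-time wireless networks," arXiv:1603.05692, 2016.

[5] Q. Zhou and N. Liu, "Energy-efficient data transmission with non-FIFO packets," arXiv:1510.01176, 2015.

[6] F. Yao, A. Demers and S. Shenker, "A scheduling model for reduced CPU energy," *Proc. FOCS*, 1995.

[7] N. Bansal, T. Kimbrel and K. Pruhs, "Speed scaling to manage energy and temperature," *J. ACM*, vol. 54, 2007.

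[8] N. Bansal, H.-L. Chan, D. Katz and K. Pruhs, "Improved bounds for speed scaling in devices obeying the cube-root rule," *Theory of Computing*, vol. 8, 2012.

[9] A. Antoniadis, P. Jabbarzade Ganje and G. Shahkarami, "A novel prediction setup for online speed-scaling," arXiv:2112.03082, 2021.

[10] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.

[11] E. Koutsoupias and C. H. Papadimitriou, "On the $k$-server conjecture," *J. ACM*, vol. 42, 1995.

[12] R. El-Yaniv, A. Fiat, R. M. Karp and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

[13] N. G. de Bruijn, "Carleman's inequality for finite series," *Indag. Math.*, vol. 25, 1963.

[14] W. A. Horn, "Some simple scheduling algorithms," *Naval Res. Logist. Quart.*, vol. 21, 1974.
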